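# Evolution with Evasive Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanade, Valiant, and Vaughan [8] showed that evolution algorithms can follow a target that drifts along a path fixed in advance. We ask what happens if the target is *evasive*, meaning that it watches the evolving organism and moves in response. For linear separators over a spherically symmetric distribution in $n$ dimensions, we find the critical speed exactly. With a polynomial number $p$ of mutations per generation, performance $1-\epsilon$ can be sustained against evasive targets up to speed

$$(1+o(1))\,\frac{\ln p}{\pi n}\,\tan\frac{\pi\epsilon}{2},$$

and no further. Random rotations attain this speed, and no representation, selection rule, or amount of computation improves on it. We also determine the critical speed in the original drift model up to a constant factor.

For general classes the two models are exponentially far apart. For every constant $k$, we give an evolvable class that resists drift at speed $1/\mathrm{polylog}(n)$, but on which an evasive target of speed $n^{-k}$ holds every evolution algorithm to performance $o(1)$ for superpolynomially many generations.

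## 1 Overview

In Valiant's model of evolvability [21], an organism carries a representation of a function, and its fitness is the correlation of that function with an ideal target. Each generation produces polynomially many mutations, one of which survives on the basis of its observed fitness. Kanade, Valiant, and Vaughan [8] allowed the target to change by a small amount $\Delta$ in each generation. They proved that every evolvable class can be evolved under some inverse polynomial drift. For linear separators over spherically symmetric distributions, they gave a rotation algorithm that maintains performance $1-\epsilon$ when $\Delta\le \epsilon/(8\pi^3n)$.

Their sequence of targets is arbitrary, but it is chosen before evolution begins. This is a reasonable model of a changing climate. It is a less reasonable model of a parasite or a predator, whose changes are responses to those of the organism, as in Van Valen's Red Queen hypothesis [22]. In this paper we let the target see each survivor before making its next move, and we ask how much speed can still be resisted.

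A short coupling argument shows that inverse polynomial speed can always be resisted, so the question is which speed. We give two main results.

The first is an exact law for linear separators. With $p=n^{\Theta(1)}$ mutations per generation, the largest speeds that any algorithm can resist are

$$\Delta_{\rm ev}=(1+o(1))\frac{\ln p}{\pi n}\tan\frac{\pi\epsilon}{2}\qquad\text{and}\qquad \Delta_{\rm dr}=\Theta\!\left(\frac{\epsilon\,\ln p}{(1-\epsilon)^2\,n}\right)$$

for evasive and drifting targets respectively. The first formula is attained by rotating the current hyperplane through a fixed angle in random directions. Against an evasive target, then, blind mutation is asymptotically optimal among all mechanisms, including those with hidden memory and unlimited computation. The second formula shows that, for $\epsilon\le1/2$, the rate in [8] can be improved by a factor of order $\log n$ and by no more. At high accuracy the two speeds differ by a factor of at most $e+o(1)$. At low accuracy they differ polynomially. For example, performance $n^{-1/3}$ can be sustained against drift of order $n^{-1/3}\log n$, but only against evasion of order $n^{-2/3}\log n$.

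The second result is that there is no polynomial relation between the two speeds in general. We construct an evolvable class that, at any constant accuracy, resists drift at speed $1/\mathrm{polylog}(n)$ but does not resist evasion at speed $n^{-k}$. The evasive target never changes outside a fixed $o(1)$ fraction of the domain, yet the organism does essentially no better than guessing.

Both impossibility proofs follow one plan. A generation of selection can concentrate the conditional distribution of the target by a factor of about $p$. An evasive target knows this distribution, and an isoperimetric inequality lets it spread the distribution out again while moving only a short distance. The targets we construct know the algorithm and are not computationally bounded.

We know of no earlier limit on the drift that evolution algorithms for linear separators can resist. Nock and Nielsen [18] give further positive results on drift, for evolution in vector spaces. Moving concepts have been studied at length for learners that see labeled examples [5, 6, 11, 13], but such learners are not subject to the bottleneck of selection. The principle that selection supplies limited information is old in biology [7, 23], and Teytaud and Gelly [20] used it to bound the convergence of comparison-based search to a fixed optimum. Progress rates of order $(\ln p)/n$, and the tracking of moving optima by particular algorithms, are familiar from the theory of evolution strategies [1, 3]. The closest precedent for our limit is the Brunn–Minkowski argument used in control under data-rate constraints [17]. Our separation has an analogue for streaming algorithms [9], proved by different means.

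Sections 5 and 6 can be read in either order. Proofs not given in the text are in the appendix.

## 2 The Model of Evolution

We recall the parts of the model [8, 21] that we need.

### 2.1 Targets and Representations

Let $\mathcal D$ be a distribution on a domain $\mathcal X$, and let $\mathcal C$ be a class of functions from $\mathcal X$ to $\{-1,1\}$. All three are indexed by a size parameter $n$. A *representation* $r$ is a finite string describing a randomized Boolean function, which we identify with its mean $r:\mathcal X\to[-1,1]$. Different strings may describe the same function, so a representation can carry hidden state. We write

$$\mathrm{Perf}_f(r)=\mathrm E_{x\sim \mathcal D}[f(x)r(x)],\qquad \mathrm{err}(f,f')=\Pr_{x\sim\mathcal D}[f(x)\ne f'(x)].$$

Replacing $f$ by $f'$ changes any performance by at most $2\,\mathrm{err}(f,f')$.

### 2.2 Variation and Selection

An evolution algorithm $\mathcal E=(\mathcal R,\mathtt{Neigh},\mu,t,s)$ is given an accuracy parameter $\epsilon$, which we omit from the notation. A round that begins at $r\in\mathcal R$ proceeds as follows.

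- A set $\mathtt{Neigh}(r)\subseteq\mathcal R$ is drawn using fresh randomness. It contains $r$ and has at most $p$ members.
- Each member $r'$ receives a score $v(r')$, the average of $f(x)$ times the output of $r'$ over $s$ fresh examples $x$.
- A member is *beneficial* if $v(r')\ge v(r)+t(r)$, and *neutral* if $|v(r')-v(r)|<t(r)$.
- The survivor is drawn from the beneficial members if there are any, and from the neutral members otherwise, with probability proportional to the weight $\mu(r,r')$.

The quantities $p$, $s$, $1/t$, and $1/\mu$, and the time needed to compute the components and evaluate representations, are polynomial in $n$ and $1/\epsilon$. The model of [8] permits either a common sample or independent samples for the neighbors. We use independent samples. The choice matters only in the proof of Theorem 14(c).

**Definition 1 (Evolvability [21])** *An algorithm evolves $\mathcal C$ over $\mathcal D$ if there is a polynomial $g(n,1/\epsilon)$ such that, for every fixed $f\in\mathcal C$ and every starting representation, the performance after $g$ rounds is at least $1-\epsilon$ with probability at least $1-\epsilon$.*

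## 3 Resistance to Evasion

As in [8], round $i$ produces $r_i$ from $r_{i-1}$ using the target $f_{i-1}$, after which the target moves to $f_i$. We call $r_0,\dots,r_i$ the *history* at time $i$.

**Definition 2 (Evasive and Drifting Targets)** *A $\Delta$-evasive target is a randomized strategy that chooses $f_0\in\mathcal C$ and then, after seeing the history at each time $i\geq1$, chooses $f_i\in\mathcal C$ with $\mathrm{err}(f_{i-1},f_i)\le\Delta$. A $\Delta$-drifting target is such a strategy that ignores the history. We call $\Delta$ the speed.*

The target sees only survivors. It does not see the mutations or the examples of the coming round.

**Definition 3 (Resistance)** *An algorithm resists a family of targets at accuracy $\epsilon$ within $g$ rounds if, for every target in the family, every $r_0$, and every $\ell\ge g$,*

$$\Pr[\mathrm{Perf}_{f_\ell}(r_\ell)\ge1-\epsilon]\ \ge\ \max\{1-\epsilon,\,1/2\}.$$

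For drifting targets and $\epsilon\le1/2$, this is the requirement of [8]. The floor of $1/2$ keeps it meaningful when $\epsilon$ is near 1.

We first observe that evasion does not change which classes are evolvable, and does not even require a change of algorithm. Over its last $g$ rounds, the algorithm is unlikely to draw any example whose label has changed.

**Proposition 4** *Suppose that $\mathcal E$ evolves $\mathcal C$ over $\mathcal D$. Let $\epsilon\le1/2$, and let $g,p,s$ be the bounds of $\mathcal E$ for accuracy parameter $\epsilon/2$. Run with that parameter, $\mathcal E$ resists $\Delta$-evasive targets at accuracy $\epsilon$ within $g$ rounds, for $\Delta=\epsilon/(4psg^2)$.*

Our algorithms for hyperplanes use the following lemma. It is the argument of [8, Theorem 8], with the tolerance raised so that almost none of the available gain is wasted.

**Lemma 5** *Let $0<\delta<1/5$, $G>0$, and $L\le1$, and let the tolerance be $t=(1-2\delta)G$. Suppose that the following hold in each of at least $2/(\delta G)$ consecutive rounds $i$.*

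1. *Every score is within $\delta G$ of the true performance.*
2. *If $\mathrm{Perf}_{f_{i-1}}(r_{i-1})\le L$, then some neighbor improves this performance by at least $G$.*
3. *$\mathrm{Perf}_{f_i}(r_i)\ge \mathrm{Perf}_{f_{i-1}}(r_i)-(1-5\delta)G$.*

*Then $\mathrm{Perf}_{f_i}(r_i)\ge L-2G$ for the last of these rounds.*

## 4 Undoing Selection

This section gives the two tools behind our impossibility results. The first bounds what one round reveals. It uses only the size of the neighborhood, so it holds for any selection rule, even one that knows the target.

**Lemma 6** *Let $w$ be a random variable determined before round $i$, and let $\nu$ be a probability measure on its range. Fix a history at time $i-1$, and suppose that, given this history, $w$ has density at most $M$ with respect to $\nu$. Then, given $r_i$ as well, $w$ has density at most $M\xi$, where $\xi$ is a function of $r_i$ with conditional expectation at most $p$.*

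**Proof:** Condition on the history at time $i-1$, and let $q(r)=\Pr[r\in\mathtt{Neigh}(r_{i-1})]$. The neighborhood is independent of $w$, so for every measurable set $B$,

$$\Pr[r_i=r,\ w\in B]\le q(r)\,M\,\nu(B).$$

Take $\xi(r)=q(r)/\Pr[r_i=r]$. Then $\mathrm E[\xi]\le\sum_rq(r)\le p$. ∎

The second tool turns an isoperimetric inequality into a move for the target. For a subset $B$ of a metric space, let $B^\eta$ be the set of points at distance at most $\eta$ from $B$.

**Lemma 7 (Strassen [19])** *Let $P$ be a probability measure on a compact metric space, and let $Q$ be a finite measure on it of total mass at least 1. Suppose that $P(B)\le Q(B^\eta)+\delta$ for every closed set $B$. Then there is a random pair $(w,w')$ such that $w$ has law $P$, the law of $w'$ is at most $Q$ on every set, and $\Pr[\mathrm{dist}(w,w')>\eta]\le\delta$.*

Strassen's theorem concerns two measures of equal mass and an arbitrary closed relation. The form above follows by giving $P$ an extra isolated point that carries the difference in mass and is related to every point.

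The connection between conditioning, transport, and concentration of measure goes back to Marton [15]. Concentration has also been used to construct adversarial examples and poisoning attacks [14]. Here it is applied in every generation to the conditional law of the target itself.

## 5 Evolving Hyperplanes with Evasive Targets

Let $\mathcal C$ be the class of functions $x\mapsto\mathrm{sign}(f\cdot x)$, where $f$ is a unit vector in $\mathbb R^n$ and $n\ge3$. Let $\mathcal D$ be spherically symmetric, with no mass at the origin. For unit vectors $f$ and $r$,

$$\mathrm{err}(f,r)=\frac{\angle(f,r)}{\pi},\qquad \mathrm{Perf}_f(r)=1-\frac2\pi\angle(f,r)=\frac2\pi\arcsin(f\cdot r).$$

Let $\Delta_{\rm ev}$ be the supremum of the speeds $\Delta$ for which some algorithm with neighborhoods of size at most $p$ resists $\Delta$-evasive targets at accuracy $\epsilon$ within finitely many rounds. No other resource is restricted, and representations need not be hyperplanes. Define $\Delta_{\rm dr}$ in the same way for drifting targets.

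Asymptotic statements in this section are for $n\to\infty$, and hold uniformly in the range

$$n^{1/k}\le p\le n^k,\qquad n^{-k}\le\epsilon\le1-n^{-1/2+1/k}. \tag{1}$$

Here $k\geq3$ is an arbitrary constant, on which implied constants may depend.

**Theorem 8** *In the range (1),*

$$\Delta_{\rm ev}=(1+o(1))\,\frac{\ln p}{\pi n}\,\tan\frac{\pi\epsilon}2 .$$

We prove the limit first, then give the matching algorithm, and finally compare with drifting targets.

### 5.1 A Speed Limit for Every Algorithm

Let $\nu$ be the uniform probability measure on the unit sphere, with angle as the metric. Densities in this section are with respect to $\nu$. Let $A(\theta)$ be the measure of a cap of angular radius $\theta$, so that $A(\theta)=1$ for $\theta\ge\pi$. The function $A$ is log-concave, being the distribution function of a log-concave density, proportional to $\sin^{n-2}$ on $[0,\pi]$. For $0<\theta\le\pi/2$ we have

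$$\cos\theta\int_0^\theta\sin^{n-2}\alpha\,d\alpha\le\int_0^\theta\sin^{n-2}\alpha\cos\alpha\,d\alpha=\frac{\sin^{n-1}\theta}{n-1}.$$

This gives the first of the following inequalities, and integration gives the second:

$$\frac{A'(\theta)}{A(\theta)}\ge(n-1)\cot\theta,\qquad \frac{A(\alpha)}{A(\theta)}\le\Big(\frac{\sin\alpha}{\sin\theta}\Big)^{n-1}\qquad(0<\alpha\le\theta\le\pi/2). \tag{2}$$

The next lemma says that a distribution as diffuse as a cap of radius $\theta$ can be made as diffuse as a cap of radius $\theta+\eta$ by a move of length $\eta$, whatever its shape.

**Lemma 9** *If $w$ has density at most $1/A(\theta)$, then it can be coupled with a point $w'$ of density at most $1/A(\theta+\eta)$ so that $\angle(w,w')\le\eta$ almost surely.*

A diffuse target cannot be approximated by any hypothesis. Since the hypothesis need not be a hyperplane, the proof of this uses a rearrangement inequality on the sphere.

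**Lemma 10** *Let $0<\theta\le\pi/2$. Suppose that, given the history at time $\ell$, the target $f_\ell$ has density at most $M$, where $M$ is a function of the history with $\mathrm E[M]\le2/A(\theta)$. If $\Pr[\mathrm{Perf}_{f_\ell}(r_\ell)\ge1-\epsilon]\ge1/2$, then $\pi\epsilon/2\ge(1-4/\sqrt n)\,\theta$.*

Together these give a limit that holds for all values of the parameters and at all times.

**Theorem 11** *For every algorithm with neighborhoods of size at most $p$, every $r_0$, and every $\Delta>0$, there is a $\Delta$-evasive target with the following property. If $\Pr[\mathrm{Perf}_{f_\ell}(r_\ell)\ge1-\epsilon]\ge1/2$ at any time $\ell$, then*

$$\frac{\pi\epsilon}2\ \ge\ \Big(1-\frac4{\sqrt n}\Big)\arctan\frac{\pi(n-1)\Delta}{\ln(2p)} .$$

**Proof:** Let $\eta=\pi\Delta$, and let $\theta$ be the arctangent above, so that $\eta(n-1)\cot\theta=\ln(2p)$. The target maintains a bound $M_i$ on the density of $f_i$ given the history at time $i$. It chooses $f_0$ uniformly and sets $M_0=1$.

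By Lemma 6, given the history at time $i$, the density of $f_{i-1}$ is at most $M_{i-1}\xi$. This number is at least 1, so it equals $1/A(\alpha)$ for some $\alpha\in(0,\pi]$. Having seen the history, the target knows the conditional law of $f_{i-1}$. It applies Lemma 9 to that law, and draws $f_i$ from the distribution of $w'$ given $w=f_{i-1}$. This is a legal move, and we may set $M_i=1/A(\alpha+\eta)$.

If $\alpha+\eta\ge\theta$, then $M_i\le1/A(\theta)$. Otherwise (2) gives

$$\ln\frac{A(\alpha+\eta)}{A(\alpha)}\ge\eta(n-1)\cot\theta=\ln(2p),$$

so $M_i\le M_{i-1}\xi/(2p)$. In either case $M_i$ is at most the sum of the two bounds, and therefore

$$\mathrm E[M_i]\le\tfrac12\,\mathrm E[M_{i-1}]+1/A(\theta).$$

By induction $\mathrm E[M_\ell]\le2/A(\theta)$ for every $\ell$, and Lemma 10 completes the proof. ∎

Put $\theta_\epsilon=(\pi\epsilon/2)/(1-4/\sqrt n)$. In the range (1), $\theta_\epsilon-\pi\epsilon/2=o(\min\{\epsilon,1-\epsilon\})$, and hence

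$$\sin\theta_\epsilon=(1+o(1))\sin\frac{\pi\epsilon}2,\qquad\cos\theta_\epsilon=(1+o(1))\cos\frac{\pi\epsilon}2. \tag{3}$$

Theorem 11 gives $\Delta_{\rm ev}\le\ln(2p)\tan\theta_\epsilon/(\pi(n-1))$. By (3), this is the upper bound in Theorem 8.

### 5.2 An Evolution Algorithm Based on Random Rotations

Representations are now unit vectors. A *random rotation* of $r$ by the angle $\sigma$ is the vector $r\cos\sigma+u\sin\sigma$, where $u$ is a uniformly random unit vector orthogonal to $r$. (As in [8], we analyze exact real vectors. Rounding to $n$ bits per coordinate perturbs each round by $2^{-\Omega(n)}$, which the slack in the constants absorbs.)

Fix $\delta\in(0,1/7)$. Define a number $c$ and acute angles $\theta$, $\sigma$, and $\beta<\theta$ by

$$c^2=\frac{2(1-\delta)\ln p}n,\qquad \tan\theta=(1-\delta)\tan\frac{\pi\epsilon}2,\qquad\tan\sigma=c\tan\theta,\qquad\sin(\theta-\beta)=\sqrt{1-c^2}\,\sin\theta .$$

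Let $G=2\beta/\pi$. The neighborhood of $r$ consists of $r$ and $p-1$ independent random rotations of $r$ by $\sigma$.

**Theorem 12** *In the range (1) and for large $n$, this algorithm resists $\Delta$-evasive targets at accuracy $\epsilon$ within $g$ rounds, with*

- *uniform weights $\mu$,*
- *tolerance $t=(1-2\delta)G$,*
- *$g=\lceil2/(\delta G)\rceil=O(n/(\epsilon\ln p))$,*
- *sample size $s=\lceil 2(\delta G)^{-2}\ln(8pg/\epsilon)\rceil=\tilde O(n^2/\epsilon^2)$, and*
- *speed $\Delta=(1-7\delta)\dfrac{\ln p}{\pi n}\tan\dfrac{\pi\epsilon}2$.*

One of the random directions is very likely to have a component of at least $c$ toward the target. The angle $\sigma$ makes the best use of this component when the target is at angle $\theta$, and it gains at least as much when the target is farther away. Lemma 5 then applies. Since $\delta$ is arbitrary, Theorem 8 follows.

### 5.3 Comparison with Drifting Targets

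A drifting target cannot use the strategy of Theorem 11, because it does not know what the organism has learned. The next theorem measures this handicap.

**Theorem 13** *In the range (1),*

$$\Delta_{\rm dr}=\Theta\!\left(\frac{\epsilon\ln p}{(1-\epsilon)^2\,n}\right)=\Theta\!\left(\frac{\Delta_{\rm ev}}{1-\epsilon}\right),$$

*and this order is attained with polynomial resources by an algorithm whose representations are unit vectors. If $\epsilon=o(1)$, then $\Delta_{\rm ev}\le\Delta_{\rm dr}\le(e+o(1))\Delta_{\rm ev}$.*

For the limit, the target travels along a geodesic to a random point. For the algorithm, the key observation is that when $1-\epsilon$ is small, the hypothesis consists mostly of accumulated mutational noise. It is therefore nearly orthogonal to any direction chosen in advance. A drifting target wastes most of its motion, whereas an evasive one can move directly away from the hypothesis. We do not know the exact constant in $\Delta_{\rm dr}$.

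A linear change of variables shows that the limits in Theorems 8 and 13 also hold over every nondegenerate centered normal distribution, including the product normal distributions of [8].

## 6 Evolving Locked Parities with Drifting and Evasive Targets

We now construct a class on which evasion is exponentially more effective than drift. On most of the domain the target is a parity function that is too hard to guess. Its index is also stored many times in the rest of the domain, each time behind a password that must be read sequentially. Using one part of a concept to unlock a parity in another is in the spirit of the masked parities of Kasiviswanathan et al. [10].

Fix a positive integer $k$, and let $h=\lceil\log_2^2n\rceil$ and $K=n^{2k}$. The domain is a disjoint union of *blocks*, each a uniformly distributed copy of $\{0,1\}^{2h}$. There is a *main block* of mass $1-1/h$. For $1\le m\le K$ and $1\le j\le2h$, there is a block $(m,j)$ of mass $\lambda=1/(2h^2K)$. For a bit string $z$ of length at most $2h$, let

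$$\chi_z(y)=(-1)^{z_1y_1+\dots+z_{|z|}y_{|z|}}.$$

Strings of the same length give orthonormal functions.

A *locked parity* $f_{S,a}$ is specified by a secret $S\in\{0,1\}^h$ and passwords $a=(a_1,\dots,a_K)$, each in $\{0,1\}^h$. On the main block it equals $\chi_S$. On block $(m,j)$ it equals $\chi_z$, where $z$ is the prefix of length $j$ of the concatenation $a_mS$.

Concepts with different secrets are at distance at least $1/4$. Changing one password alters between $h$ and $2h$ blocks, each on half its mass. Thus, if $a$ and $a'$ differ in $d$ passwords,

$$\frac d{4hK}\le\mathrm{err}(f_{S,a},f_{S,a'})\le\frac d{2hK}. \tag{4}$$

**Theorem 14** *The class of locked parities has the following properties, where (b) and (c) hold for large $n$.*

- *(a) It is evolvable.*
- *(b) An evolution algorithm with $p=3$ resists $1/(16h^2)$-drifting targets, at every accuracy $\epsilon\ge1/h$, within $O(h^2)$ rounds.*
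- *(c) For every algorithm with $p,s\le2^{h/10}$ and every $r_0$, there is an $n^{-k}$-evasive target such that, for all $\ell\le2^{h/10}$,*

$$\Pr[\mathrm{Perf}_{f_\ell}(r_\ell)\ge2/h]\le2^{-h/10}.$$

Since $2^{h/10}$ is superpolynomial in $n$, part (c) covers every algorithm with polynomial resources.

The algorithm in (b) picks a random password and reads it one bit per round. A drifting target is unlikely to change that password in time. An evasive target could defeat this particular algorithm by changing the password being read. The difficulty in (c) is that a general algorithm can gather a little information about all $K$ passwords at once. Concentration of measure shows that, whatever it gathers, changing $O(\sqrt{Kh})$ passwords almost always suffices to make all $K$ of them uniformly random again.

## A Additional Proofs

### A.1 Proof of Proposition 4

Fix $\ell\ge g$, and condition on everything up to the choice of $f^*=f_{\ell-g}$. Couple the next $g$ rounds with a run from $r_{\ell-g}$ against the fixed target $f^*$, using the same random choices. The runs agree unless some example is labeled differently by the two targets.

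In the $j$th of these rounds the targets are within $(j-1)\Delta$ of each other, and at most $ps$ examples are drawn, all after the target has been chosen. So the runs differ with probability at most $psg^2\Delta/2\le\epsilon/2$. The fixed-target run reaches performance $1-\epsilon/2$ with probability at least $1-\epsilon/2$. Replacing $f^*$ by $f_\ell$ costs at most $2g\Delta\le\epsilon/2$ in performance. ∎

### A.2 Proof of Lemma 5

Let $P_i=\mathrm{Perf}_{f_i}(r_i)$. If $P_{i-1}\le L$, the neighbor in condition 2 outscores $r_{i-1}$ by at least $G-2\delta G=t$. The survivor is then beneficial, so its true gain is at least $(1-4\delta)G$. By condition 3, $P_i\ge P_{i-1}+\delta G$.

If $P_{i-1}>L$, selection loses at most $t+2\delta G=G$, and the move of the target costs at most $G$. Hence $P_i\ge L-2G$.

Once the inequality $P_i\ge L-2G$ holds, it therefore continues to hold. Until then, $P_i$ rises by at least $\delta G$ per round from a value of at least $-1$, so $2/(\delta G)$ rounds suffice. ∎

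### A.3 Proof of Lemma 9

Let $P$ be the law of $w$, and let $Q=\nu/A(\theta+\eta)$. By Lemma 7 it suffices to show that $P(B)\le Q(B^\eta)$ for every closed set $B$. This is clear if $\nu(B)=0$, so let $\nu(B)=A(\alpha)$ with $\alpha>0$. The isoperimetric inequality on the sphere (see [12]) states that $\nu(B^\eta)\ge A(\alpha+\eta)$. If $\alpha\ge\theta$, then $Q(B^\eta)\ge1$. If $\alpha<\theta$, log-concavity of $A$ gives

$$Q(B^\eta)\ge\frac{A(\alpha+\eta)}{A(\theta+\eta)}\ge\frac{A(\alpha)}{A(\theta)}\ge P(B).\qquad∎$$

### A.4 Proof of Lemma 10

Fix a pole $w_0$. For a bounded function $F\geq0$ on the sphere, let $F^*$ be the function with the same distribution of values that is a nonincreasing function of the angle from $w_0$. Baernstein and Taylor [2] proved that, for any two such functions $F,H$ and any bounded nondecreasing function $\kappa$,

$$\iint F(w)H(x)\kappa(w\cdot x)\,d\nu(w)\,d\nu(x)\le\iint F^*(w)H^*(x)\kappa(w\cdot x)\,d\nu(w)\,d\nu(x) .$$

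We claim that, for every representation $r$,

$$\int F(w)\,\mathrm{Perf}_w(r)\,d\nu(w)\le\int F^*(w)\Big(1-\frac2\pi\angle(w,w_0)\Big)d\nu(w). \tag{5}$$

By averaging $r$ along rays, we may regard it as a function on the sphere and take $\mathcal D=\nu$. Apply the inequality with $H=(1+r)/2$ and $\kappa=\mathrm{sign}$. Since $\mathrm{sign}(w\cdot x)$ has mean zero in $x$, the left side of (5) is at most $\int(2H^*-1)J\,d\nu$, where

$$J(x)=\int F^*(w)\,\mathrm{sign}(w\cdot x)\,d\nu(w).$$

If $x\cdot w_0>0$, reflection in $x^\perp$ takes each $w$ with $w\cdot x>0$ farther from $w_0$, so $J(x)\ge0$. Since $J$ is odd and $|2H^*-1|\le1$, we get

$$\int(2H^*-1)J\,d\nu\le\int\mathrm{sign}(w_0\cdot x)\,J(x)\,d\nu(x).$$

The last integral is the right side of (5), which proves the claim.

For each history, let $F(w)$ be the conditional density of $f_\ell$ at $w$, multiplied by the indicator of $\mathrm{Perf}_w(r_\ell)\ge1-\epsilon$. Then $F^*\le M$, and $q=\mathrm E\int F\,d\nu\ge1/2$. So $\mathrm E[F^*]/q$ is a probability density bounded by $4/A(\theta)$. Let $\phi$ be the angle between $w_0$ and a point drawn from this density. Averaging (5) over histories and dividing by $q$ gives $1-\epsilon\le1-(2/\pi)\mathrm E[\phi]$. Using (2),

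$$\frac{\pi\epsilon}2\ge\mathrm E[\phi]\ge\int_0^\theta\Big(1-\frac{4A(\alpha)}{A(\theta)}\Big)d\alpha\ge\theta-4\theta\int_0^1\Big(\frac{\sin y\theta}{\sin\theta}\Big)^{n-1}dy .$$

Because $x\cot x$ is decreasing, $\sin(y\theta)/\sin\theta$ is nondecreasing in $\theta$, and so it is at most $\sin(y\pi/2)$. Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, the last integral is at most

$$\frac2\pi\int_0^{\pi/2}\cos^{n-1}x\,dx\le\sqrt{\frac2{\pi(n-1)}}\le\frac1{\sqrt n}.\qquad∎$$

### A.5 Random Directions

We use two standard facts about a uniformly random unit vector $u$ in an $(n-1)$-dimensional subspace of $\mathbb R^n$.

First, for every vector $y$ of norm at most 1 and every real $z$, comparison with Gaussian moments gives

$$\mathrm E\big[e^{z\,u\cdot y}\big]\le e^{z^2/(2(n-1))}. \tag{6}$$

Second, if $d$ is a unit vector in the subspace, then $u\cdot d$ has density $\Theta(\sqrt n)(1-x^2)^{(n-4)/2}$. Let $c^2=2\kappa(\ln p)/n$ for a constant $\kappa\in(0,1)$, with $p$ as in (1). Integrating over $[c,\,c+n^{-1/2}]$ gives $\Pr[u\cdot d\ge c]\ge p^{-\kappa-o(1)}$. Hence, among $p-2$ or more independent directions,

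$$\Pr[\text{no direction has }u\cdot d\ge c]\le\exp\big(-p^{1-\kappa-o(1)}\big)=n^{-\omega(1)}. \tag{7}$$

### A.6 Proof of Theorem 12

Let $T=\tan(\pi\epsilon/2)$. In the range (1), $c^2(1+T^2)=o(1)$. By the definition of $\beta$,

$$\int_{\theta-\beta}^\theta\cot\alpha\,d\alpha=-\tfrac12\ln(1-c^2),\qquad\tan^2(\theta-\beta)=\frac{(1-c^2)\tan^2\theta}{1+c^2\tan^2\theta}=(1-o(1))\tan^2\theta .$$

It follows that

$$\beta=(1+o(1))\frac{c^2}2\tan\theta=(1+o(1))(1-\delta)^2\,\frac{\ln p}n\,T. \tag{8}$$

In particular $\beta\le\sigma$ for large $n$, since $\sigma=(1+o(1))c\tan\theta$.

Fix $\ell\geq g$. We check the conditions of Lemma 5, with $L=1-2\theta/\pi$, for the $g$ rounds ending at time $\ell$.

By Hoeffding's inequality and a union bound, condition 1 fails in some round with probability at most $\epsilon/4$. Condition 3 holds because $2\Delta\le(1-5\delta)G$ for large $n$. This follows from (8) and the inequality $(1-5\delta)(1-\delta)^2>1-7\delta$.

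For condition 2, suppose that the angle between the current $r$ and $f$ is $\phi\in[\theta,\pi]$. Write $f=r\cos\phi+d\sin\phi$, with $d$ a unit vector orthogonal to $r$. The vector $d$ is fixed before the mutations are drawn. By (7), except with total probability $g\,n^{-\omega(1)}\le\epsilon/4$, every such round has a mutation $r'$ whose direction satisfies $u\cdot d\ge c$. For this mutation,

$$r'\cdot f\ge\psi(\phi):=\cos\sigma\cos\phi+c\sin\sigma\sin\phi .$$

The choice of $\sigma$ gives $\psi(\theta)=\sqrt{\cos^2\theta+c^2\sin^2\theta}=\cos(\theta-\beta)$. Thus $\psi(\phi)-\cos(\phi-\beta)$ is a linear combination of $\cos\phi$ and $\sin\phi$ that vanishes at $\theta$, and so it is a multiple of $\sin(\phi-\theta)$. Evaluating at $\phi=0$ identifies the multiple:

$$\psi(\phi)-\cos(\phi-\beta)=\frac{\cos\beta-\cos\sigma}{\sin\theta}\,\sin(\phi-\theta).$$

This is nonnegative for $\phi\in[\theta,\pi]$. Hence $\angle(r',f)\le\phi-\beta$, which is a gain of at least $G$.

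With probability at least $1-\epsilon/2$, Lemma 5 therefore gives performance at least $1-(2/\pi)(\theta+2\beta)$. Finally, for large $n$,

$$\frac{\pi\epsilon}2-\theta=\arctan T-\arctan((1-\delta)T)\ge\frac{\delta T}{1+T^2}\ge2c^2T\ge2\beta,$$

so this performance is at least $1-\epsilon$. ∎

### A.7 Proof of Theorem 13

**The limit.** Suppose that an algorithm resists $\Delta$-drifting targets within $g$ rounds. Let $T$ be a positive integer, and let $\rho=\min\{\pi\Delta T,\pi/2\}$. Consider the target that stays at a pole until time $g$ and then moves along a geodesic, arriving at time $g+T$ at a point $w$ drawn uniformly from the cap of radius $\rho$ about the pole.

The history at time $g$ is independent of $w$. After $T$ applications of Lemma 6, the density of $w$ given the history at time $g+T$ is at most some $M$ with $\mathrm E[M]\le p^T/A(\rho)$. Define $\theta\le\rho$ by $\sin\theta=p^{-T/(n-1)}\sin\rho$. By (2), $\mathrm E[M]\le1/A(\theta)$. Lemma 10 gives $\theta\le\theta_\epsilon$, that is,

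$$p^{-T/(n-1)}\sin\rho\le\sin\theta_\epsilon. \tag{9}$$

If $\epsilon\le1/10$, take $T=\lceil n/\ln p\rceil$. Then (9) gives $\sin\rho\le(e+o(1))\pi\epsilon/2<1/2$. Hence $\rho=\pi\Delta T$, and $\Delta=O(\epsilon(\ln p)/n)$. When $\epsilon=o(1)$ we have $\rho=(1+o(1))\sin\rho$, and so

$$\Delta\le(e+o(1))\frac{\epsilon\ln p}{2n}=(e+o(1))\Delta_{\rm ev}.$$

If $\epsilon>1/10$, take $T=\lceil1/(2\Delta)\rceil$, so that $\rho=\pi/2$. Then (9) gives

$$\cos^2\theta_\epsilon\le1-p^{-2T/(n-1)}\le\frac{2T\ln p}{n-1}.$$

By (3), $T=\Omega((1-\epsilon)^2n/\ln p)$, which tends to infinity. Hence $\Delta\le1/T=O(\ln p/((1-\epsilon)^2n))$.

**The algorithm.** Put $\gamma=1-\epsilon$, and let $C\geq1$ be a sufficiently large constant depending on $k$. Drifting targets are a special case of evasive ones, so Theorem 12 suffices when $\gamma>1/(48C)$. Assume that $\gamma\le1/(48C)$, and set

$$c=\sqrt{\frac{\ln p}n},\qquad b=Cc,\qquad\sigma=\frac c{8\gamma},\qquad G=\frac{c\sigma}8,\qquad\sigma'=\frac G{10},\qquad\Delta=\frac G{48\pi C\gamma}.$$

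Then $\sigma=o(1)$, $G=\sigma^2\gamma=\Omega(1/n)$, and $\Delta=\Theta(\ln p/(\gamma^2n))$.

The neighborhood of $r$ consists of $r$, of $p-2$ *long* random rotations by $\sigma$, and of one *short* random rotation by $\sigma'$, all independent. The weights are uniform and $t=4G/5$, which corresponds to $\delta=1/10$ in Lemma 5.

Let $N=n^4$. Fix the sequence of targets, and consider any $2N$ consecutive rounds, numbered $1,\dots,2N$ and starting from an arbitrary $r_0$. We show that the final performance is at least $\gamma$ with probability $1-o(1)$.

With a polynomial sample size, all scores in these rounds are within $G/10$ of the truth with probability $1-o(1)$. The short rotation is then always neutral. We may therefore analyze the process in which it is declared neutral regardless of its score. In this process, whether the short rotation survives is independent of its direction. Moreover, in each round some rotation survives with conditional probability at least $1/2$. So the first $N$ rounds contain at least $N/4$ surviving rotations with probability $1-o(1)$.

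*Bounding the component in a fixed direction.* Write $r_j=r_{j-1}\cos\alpha_j+u_j\sin\alpha_j$, where $\alpha_j\in\{0,\sigma',\sigma\}$. For a fixed unit vector $y$ and $N\le i\le2N$,

$$r_i\cdot y=W_0\,(r_0\cdot y)+\sum_{j=1}^iW_j\sin\alpha_j\,(u_j\cdot y),\qquad\text{where } W_j=\prod_{j<m\le i}\cos\alpha_m .$$

The first term is at most $(\cos\sigma')^{N/4}=e^{-\Omega(n^2)}$ in absolute value.

The values $u_j\cdot y$ for the surviving short rotations, listed in order and padded with zeros, form a martingale difference sequence satisfying (6) conditionally. By the Chernoff bound and a union bound, the following both hold except with probability $O(Np+N^2)e^{-(n-1)b^2/2}$.

- Every long rotation that is proposed has $|u\cdot y|\le b$.
- For all $m$, every $m$ consecutive terms of the martingale difference sequence have a sum of absolute value at most $b\sqrt m$.

The $m$th most recent surviving long rotation has weight $W_j\le\cos^{m-1}\sigma$. The long rotations therefore contribute at most $b\sin\sigma/(1-\cos\sigma)\le2b/\sigma$.

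Let $\omega_1\ge\omega_2\ge\cdots$ be the weights of the surviving short rotations, most recent first and padded with zeros. Then $\omega_m\le e^{-(m-1)\sigma'^2/2}$. By summation by parts, these rotations contribute at most

$$\sigma'\sum_m(\omega_m-\omega_{m+1})\,b\sqrt m\ \le\ \sigma'b\sum_m\frac{\omega_m}{\sqrt m}=O(b)=o(b/\sigma).$$

Altogether, for large $n$,

$$|r_i\cdot y|\le3b/\sigma=24C\gamma\le1/2\qquad(N\le i\le2N). \tag{10}$$

The targets are fixed in advance, and $e^{-(n-1)b^2/2}\le n^{-C^2/(3k)}$. For large enough $C$, then, with probability $1-o(1)$ the bound (10) holds simultaneously for all the vectors $y=f_j$ and for the directions of all nonzero differences $f_j-f_{j-1}$. There are $O(N)$ such vectors.

*Applying Lemma 5.* Take $L=2\gamma$ and consider the last $N\geq 20/G$ rounds. The function $(2/\pi)\arcsin x$ is 1-Lipschitz on $[-1/2,1/2]$. By (10), a move of the target costs at most

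$$|r_i\cdot(f_i-f_{i-1})|\le24C\gamma\cdot\pi\Delta=G/2,$$

which is condition 3.

For condition 2, suppose that the current performance is at most $2\gamma$. Then $x=r\cdot f$ lies in $[-1/2,\,4\gamma]$. By (7) with $\kappa=1/2$, except with total probability $o(1)$, every such round has a long rotation that increases $x$ by at least

$$c\sin\sigma\sqrt{1-x^2}-(1-\cos\sigma)x\ \ge\ \frac{c\sigma}2-2\sigma^2\gamma=\frac{c\sigma}4 .$$

This increases the performance by at least $(2/\pi)c\sigma/4\ge G$. Lemma 5 now gives a final performance of at least $2\gamma-2G\ge\gamma$. ∎

### A.8 Proof of Theorem 14

**Part (a).** Feldman [4] proved that a class is evolvable over $\mathcal D$ if it can be learned in polynomial time from estimates of correlations $\mathrm E_{\mathcal D}[f\varphi]$, with $|\varphi|\le1$ and inverse polynomial tolerance. Suppose that a prefix $z$ of $a_mS$ is known. Let $\varphi$ equal $\chi_{z0}$ on block $(m,|z|+1)$ and zero elsewhere. Its correlation with the target is $\lambda$ if the next bit is 0, and zero otherwise. So $2hK$ estimates of tolerance $\lambda/3$ identify the target.

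**Part (b).** A representation is a triple $(S',m,z)$ with $S'\in\{0,1\}^h$, $1\le m\le K$, and $|z|\le2h$. It computes $\chi_{S'}$ on the main block and, if $z$ is nonempty, $\chi_z$ on block $(m,|z|)$. Elsewhere it guesses at random. Its performance is

$$(1-1/h)\,\mathbb I(S'=S)+\lambda\,\mathbb I(z\text{ is a nonempty prefix of }a_mS).$$

Each representation is its own neighbor with weight $1/n$. The remaining weight is shared equally among the following neighbors.

- If $|z|<2h$, they are $(S',m,z0)$ and $(S',m,z1)$, and the tolerance is $\lambda/2$.
- If $|z|=2h$, they are $(S',m',\varnothing)$ and $(S'',m',\varnothing)$, where $m'$ is uniformly random and $S''$ consists of the last $h$ bits of $z$. The tolerance is $2\lambda$. We call such a round a *reset*.

Choose a polynomial sample size so that, in each round, all scores are within $\lambda/5$ of the truth except with probability $1/n$. When they are, the following statements hold.

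- If $|z|<2h$, at least one extension performs as well as its parent, and so is beneficial or neutral. If $z$ is a prefix of the current $a_mS$, the wrong extension cannot survive. Indeed, for empty $z$ only the right extension is beneficial, and otherwise the wrong one is neither beneficial nor neutral.
- At a reset, $(S',m',\varnothing)$ is neutral. If either $S'$ or $S''$ equals $S$, then the survivor has first component $S$.

Call a round *normal* if its scores are this accurate and the parent does not survive. Each round is normal with conditional probability at least $1-4/n$.

Fix a $1/(16h^2)$-drifting sequence. Its secret never changes, and by (4) it changes at most $K/(4h)$ passwords per round. Consider any $g=(2h+1)(h+1)$ consecutive rounds. If all are normal, they contain a reset followed by $h$ complete passes, each consisting of $2h$ extensions and a reset. The times of these passes are determined by the initial value of $|z|$.

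During the extensions of a pass, at most $K/2$ passwords change. The indices used by the passes are uniform and independent. So, except with probability $2^{-h}$, some pass reads a password that stays fixed. That pass ends with first component $S$, and later normal rounds preserve this. The final performance is therefore at least $1-1/h$, with probability at least $1-4g/n-2^{-h}\ge1-1/h$.

**Part (c).** Let $\nu$ be the uniform distribution on password vectors. Let the distance between two vectors be the number of passwords in which they differ, and put $\eta=2\sqrt{Kh}$.

*Claim.* Any distribution $P$ of density at most $2^h$ can be coupled with $\nu$ so that the distance exceeds $\eta$ with probability at most $2^{-h}$.

By Lemma 7, it suffices to show that $P(B)\le\nu(B^\eta)+2^{-h}$ for every set $B$. If $\nu(B)\le4^{-h}$, then $P(B)\le2^{-h}$. Otherwise, let $d$ be the distance from a uniform point to $B$. By the bounded differences inequality [16], each of the events $d\ge\mathrm E[d]+x$ and $d\le\mathrm E[d]-x$ has probability at most $e^{-2x^2/K}$. The second, with $x=\mathrm E[d]$, gives $\mathrm E[d]\le\sqrt{Kh}$. The first, with $x=\sqrt{Kh}$, then gives $\nu(B^\eta)\ge1-2^{-h}$. This proves the claim.

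*A reference process.* Let $\bar f_a$ be the randomized function that agrees with $f_{S,a}$ on the blocks $(m,j)$ with $j\le h$, and labels all other examples by independent fair coins. It does not depend on $S$.

In the reference process, $S$ and $a^0$ are uniform and independent, and round $i$ uses the target $\bar f_{a^{i-1}}$. We maintain the invariant that $a^i$ is exactly uniform given the history at time $i$. By the invariant and Lemma 6, the density of $a^{i-1}$ given the history at time $i$ is at most $\xi$, where $\mathrm E[\xi]\le p$. If $\xi\le2^h$, obtain $a^i$ from $a^{i-1}$ by the coupling in the claim. Otherwise draw $a^i$ afresh. The invariant is preserved in both cases. By Markov's inequality, the probability that this step changes more than $\eta$ passwords is at most $(p+1)2^{-h}$.

The reference process never uses $S$. Hence $(S,a^i)$ is uniform, and is independent of the history at time $i$ and of $\mathtt{Neigh}(r_i)$.

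For a fixed representation $r$, the difference $\mathrm{Perf}_{f_{S,a}}(r)-\mathrm{Perf}_{\bar f_a}(r)$ is a sum over the blocks on which $\bar f_a$ guesses. Each term is the mass of the block times a Fourier coefficient of $r$ on that block. When $(S,a)$ is uniform, the index of this coefficient is uniform over at least $2^h$ values. Parseval's identity and the Cauchy–Schwarz inequality therefore give

$$\mathrm E_{S,a}\big|\mathrm{Perf}_{f_{S,a}}(r)-\mathrm{Perf}_{\bar f_a}(r)\big|\le2^{-h/2}. \tag{11}$$

*The evasive target.* The target draws $S$ and $a^0$ uniformly and plays $f_i=f_{S,a^i}$. It obtains $a^i$ from $a^{i-1}$ and the observed history by the transition rule of the reference process. It stays where it is, however, if the proposed move changes more than $\eta$ passwords, or if the observed history and $a^{i-1}$ have probability zero in the reference process. By (4), its speed is at most

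$$\frac{\eta}{2hK}=\frac1{\sqrt{hK}}\le n^{-k}.$$

Couple the real and reference processes so that they use the same $S$, $a^0$, neighborhoods, and other random choices for as long as they agree. Given the target and the neighborhood, the scores in a round are determined by at most $ps$ independent $\pm1$ variables, whose means are the performances of the neighbors. Two such variables can be coupled so that they disagree with probability equal to half the difference of their means. Taking expectations in the reference process and using (11), the probability that the two processes first differ in any given round is at most

$$ps\,2^{-h/2}+(p+1)2^{-h}.$$

In the reference process $\mathrm{Perf}_{\bar f_{a^\ell}}(r_\ell)\le1/h$, since $\bar f_{a^\ell}$ guesses on the main block. By (11) and Markov's inequality, the event $\mathrm{Perf}_{f_{S,a^\ell}}(r_\ell)\ge2/h$ has probability at most $h2^{-h/2}$ there. In the real process it therefore has probability at most

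$$h\,2^{-h/2}+\ell\big(ps\,2^{-h/2}+(p+1)2^{-h}\big).$$

For $p,s,\ell\le2^{h/10}$ this is $O(2^{-h/5})$, which is at most $2^{-h/10}$ for large $n$. ∎
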